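\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Price of Translation and Scale Invariance Against Arbitrary Competitions in Adversarial Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of a bandit guarantee must be given up when the interval containing the losses is unknown. We allow any competition class of arm sequences and any guarantee attainable for losses in $[0,1]$. If the guarantee is the same for all sequences in the class, an affine invariant algorithm matches it within a universal constant, whatever the class, the number of arms and the horizon $T$. If the guarantee depends on the competing sequence, no constant suffices: the worst-case factor is $\Theta(\sqrt{\log T})$, already with two arms. The two invariances are only costly together, since an unknown translation alone, or an unknown scale of nonnegative losses alone, costs a constant. The upper bounds combine random restarts with a structural result: every competition that admits small regret is nearly covered by a small set of round-arm pairs.
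\end{abstract}

\section{Introduction}
\subsection{Preliminaries}
In the adversarial multi-armed bandit problem \cite{auer,bubeck}, a learner selects one of $M$ arms in each of $T$ rounds and sees only the loss of that arm. Its regret is measured against a competition class of arm sequences, such as the constant sequences or those with few switches. Most guarantees assume losses in $[0,1]$. However, changing the unit and the origin of the losses does not change which selections are good. Regret bounds that respect such changes are called fundamental in \cite{cesa2007}, and they are well understood under full feedback \cite{cesa2007,rooij}.

\subsection{Regret Against General Competitions}
Against a class of complexity $W$ (for example, the logarithm of its size), the standard bound is $O(\sqrt{WMT})$ \cite{auer}. Lower bounds are usually proved for specially built classes \cite{eldowa,chase}. A given class can be far easier. If its members are small modifications of one baseline, the best regret can be polynomially smaller than $\sqrt{MT}$.

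One may also ask for different guarantees against different sequences, such as an especially small regret against the baseline. The attainable trade-offs form the Pareto regret frontier, studied for experts in \cite{evendar,koolen} and for fixed bandit arms in \cite{lattimore}.

\subsection{Unknown Translation and Scale}
Let $D$ be the unknown range of the losses. Against fixed arms, the work in \cite{hadiji} obtains $O(D\sqrt{MT\log M})$ regret and shows that an unknown range forces extra exploration, which rules out logarithmic regret on stochastic instances. Data dependent bounds are given in \cite{putta}, and the work in \cite{chen} reaches the minimax order $\sqrt{MT}$ times the largest absolute loss.

Our starting point is \cite{gokcesu}, which treats general competitions. It subtracts the smallest loss observed so far, mixes in uniform exploration, and obtains $O(D\sqrt{WMT})$; see \cite{gokcesu2023} for a data dependent sequel. These works make particular bounds invariant. They do not say whether \emph{every} attainable bound can be made invariant. Their uniform exploration cannot do so, because it costs order $\sqrt{MT}$ however easy the competition is.

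\subsection{Contributions and Organization}
We determine the order of the worst-case price of invariance over all competitions and all attainable guarantees.
\begin{enumerate}
\item A guarantee that takes $L$ distinct values (all at least one) over the class can be made invariant at a factor $92\sqrt L$. In particular, known and unknown ranges have the same minimax regret, up to a universal constant, for every class.
\item The order $\sqrt L$ is optimal. In terms of the horizon, the worst-case factor is $\Theta(\sqrt{\log T})$.
\item Any bandit algorithm can be made invariant at an additive cost of $2\sqrt{MT}+2$, with no factor on its own bound.
\end{enumerate}
Section \ref{sec:problem} defines the price of invariance. Section \ref{sec:method} gives the algorithm, and Section \ref{sec:regret} designs its parameters and proves the upper bounds. Section \ref{sec:lower} proves the lower bound. Section \ref{sec:conc} collects the consequences.

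\section{Problem Description}\label{sec:problem}
The horizon $T$ and the number of arms $M\geq2$ are known. In round $t$, the environment chooses real losses $l_{t,1},\ldots,l_{t,M}$, possibly at random and depending on the earlier selections. The learner then selects $i_t$ and observes $l_{t,i_t}$. The environment \emph{has range $D$} if some fixed interval of length $D$ contains all its losses. It is \emph{oblivious} if it ignores the selections.

The expected regret against a deterministic arm sequence $s=[s_1,\ldots,s_T]$ is
\begin{align}
R(s)\triangleq\E\left[\sum_{t=1}^T(l_{t,i_t}-l_{t,s_t})\right].
\end{align}
A competition class is a nonempty set $\C\subseteq\{1,\ldots,M\}^T$, and a \emph{budget} is a function $B:\C\to[1,\infty)$. An algorithm \emph{attains} $B$ if $R(s)\leq B(s)$ for all $s\in\C$ in every environment with losses in $[0,1]$.

The \emph{price of invariance} $\Pi(B)$ of an attainable budget is the infimum of the numbers $\gamma$ for which a single algorithm satisfies
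\begin{align}
R(s)\leq\gamma DB(s)\label{eq:price}
\end{align}
for all $s\in\C$, all $D>0$ and all environments of range $D$. Our lower bound applies to every such algorithm. Our upper bounds use an algorithm that is also exactly invariant: a positive affine map of the losses leaves its selections unchanged.

\section{The Algorithm}\label{sec:method}
Algorithm \ref{alg} wraps an arbitrary algorithm $\A$ for losses in $[0,1]$. Its parameters are deterministic exploration rates $\epsilon_{t,m}\geq0$, with $\epsilon_t\triangleq\sum_m\epsilon_{t,m}$.

\begin{algorithm}[t]
\caption{Invariant Version of a Bandit Algorithm $\A$}\label{alg}
\small
\begin{algorithmic}[1]
\STATE Select arm $1$ and set $\psi_1=\chi_1=l_{1,1}$
\STATE Create a copy of $\A$ and give it loss $0$ for round $1$
\FOR{$t=2$ \TO $T$}
\STATE Set $J_t=0$ with probability $\min(1,\epsilon_t)$, otherwise $J_t=1$
\STATE Get the suggestion $\hat\imath_t$ of the current copy
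\IF{$J_t=1$}
\STATE Select $i_t=\hat\imath_t$
\ELSE
\STATE Select $i_t=m$ with probability $\epsilon_{t,m}/\epsilon_t$
\ENDIF
\STATE Give the copy the loss $\tilde l_{t,\hat\imath_t}$ in \eqref{eq:fed}
\STATE Update $\psi_t,\chi_t,\omega_t$ as in \eqref{eq:range}
\IF{$\omega_t>\omega_{t-1}$}
\STATE With probability $1-\omega_{t-1}/\omega_t$, replace the copy by a fresh one that is given loss $0$ for rounds $1,\ldots,t$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Clipping to the Observed Range}
We keep the running minimum of \cite{gokcesu}, together with the running maximum and their difference:
\begin{align}
\psi_t\triangleq\min_{t'\leq t}l_{t',i_{t'}},\quad
\chi_t\triangleq\max_{t'\leq t}l_{t',i_{t'}},\quad
\omega_t\triangleq\chi_t-\psi_t.\label{eq:range}
\end{align}
Following the clipping idea of \cite{cutkosky,chen}, let $\bar l_{t,m}$ be the point of $[\psi_{t-1},\chi_{t-1}]$ nearest to $l_{t,m}$. The copy faces the losses
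\begin{align}
\tilde l_{t,m}\triangleq J_t\,\frac{\bar l_{t,m}-\psi_{t-1}}{\omega_{t-1}}\in[0,1],\label{eq:fed}
\end{align}
with $0/0=0$. The value $\tilde l_{t,\hat\imath_t}$ is always available to the learner, because it is zero in exploration rounds.

\subsection{Random Restarts}
Deterministic restarts are a known way to remove scale parameters \cite{mhammedi}. We restart at random, with the replacement rule of weighted reservoir sampling \cite{chao}. The survival probability of a copy then cancels the growth of the range exactly. The losses \eqref{eq:fed} and the restart probabilities depend only on ratios of loss differences, so the algorithm is affine invariant.

\section{Parameter Design and Regret Analysis}\label{sec:regret}
We first bound the regret for arbitrary exploration rates. We then show that the attainability of $B$ itself supplies good rates.

\subsection{Notations and Definitions}
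\begin{enumerate}
\item $\A$ is an algorithm that attains $B$.
\item $d\in\C$ minimizes $B$, and $a\triangleq B(d)$.
\item A \emph{cell} is a pair $(t,m)$. The set of cells with $m\neq d_t$ is $X$.
\item $F_s\triangleq\{(t,s_t):s_t\neq d_t\}\subseteq X$.
\item $f(F)\triangleq\sum_{x\in F}f(x)$ for a function $f$ and a set $F$.
\item $U_\theta(s)$ is the number of rounds with $\epsilon_{t,s_t}<\theta$.
\item $(x)_+\triangleq\max(x,0)$, and $\log$ has base $e$.
\end{enumerate}

\subsection{Performance Analysis}
\begin{lemma}\label{lem:restart}
For $s\in\C$, let $\tilde r_t\triangleq\tilde l_{t,\hat\imath_t}-\tilde l_{t,s_t}$. Then
\begin{align*}
\E\left[\sum_{t=2}^T\omega_{t-1}\tilde r_t\right]\leq DB(s).
\end{align*}
\begin{proof}
The first copy contributes nothing, since it is replaced as soon as $\omega_t>0$. Condition on the history up to the creation of a later copy at the end of round $\sigma$, so that $\omega_\sigma>0$. Let $\E'$ refer to the continuation in which restarts are disabled. Along any trajectory of that continuation, the copy would survive the restart draws before round $t>\sigma$ with probability
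\begin{align}
\prod_{t'=\sigma+1}^{t-1}\frac{\omega_{t'-1}}{\omega_{t'}}=\frac{\omega_\sigma}{\omega_{t-1}}.
\end{align}
Hence, the conditional expected contribution of this copy is
\begin{align}
\sum_{t>\sigma}\E'\left[\frac{\omega_\sigma}{\omega_{t-1}}\,\omega_{t-1}\tilde r_t\right]=\omega_\sigma\,\E'\left[\sum_{t>\sigma}\tilde r_t\right].
\end{align}
Under $\E'$, the copy plays a complete $T$ round game. Its losses are zero up to $\sigma$, lie in $[0,1]$, and depend on the copy only through its earlier suggestions. The contribution is therefore at most $\omega_\sigma B(s)$.

Finally, the expected sum of $\omega_\sigma$ over all restarts is $\E\sum_{t\geq2}(\omega_t-\omega_{t-1})\leq D$, by the choice of the restart probability.
\end{proof}
\end{lemma}

The next result adapts \cite[Lemma 6]{gokcesu} to nonuniform rates.

\begin{lemma}\label{lem:clip}
For any sequence $s$ and any $\theta>0$,
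\begin{align*}
\E\left[\sum_{t=2}^TJ_t(\psi_{t-1}-l_{t,s_t})_+\right]\leq D\left(U_\theta(s)+\frac1\theta\right).
\end{align*}
\begin{proof}
Rounds with $\epsilon_t\geq1$ have $J_t=0$. Rounds with $\epsilon_{t,s_t}<\theta$ contribute at most $D$ each. In any other round, arm $s_t$ is explored with conditional probability at least $\theta$, so
\begin{align}
\theta\,\E[(\psi_{t-1}-l_{t,s_t})_+]\leq\E[\psi_{t-1}-\psi_t].\label{eq:record}
\end{align}
The right sides sum to at most $D$.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:wrap}
For all $s\in\C$ and $\theta>0$, Algorithm \ref{alg} satisfies
\begin{align*}
\frac{R(s)}{D}\leq B(s)+2+U_\theta(s)+\frac1\theta+\sum_{t=1}^T\sum_{m\neq s_t}\epsilon_{t,m}.
\end{align*}
\begin{proof}
The first round costs at most $D$. In round $t\geq2$, the probability of exploring an arm other than $s_t$ is at most $\sum_{m\neq s_t}\epsilon_{t,m}$, and doing so costs at most $D$. When $J_t=1$,
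\begin{align*}
l_{t,i_t}-l_{t,s_t}\leq\omega_{t-1}\tilde r_t+(\chi_t-\chi_{t-1})+(\psi_{t-1}-l_{t,s_t})_+.
\end{align*}
The middle terms sum to at most $D$. Since $\tilde r_t=0$ when $J_t=0$, Lemmas \ref{lem:restart} and \ref{lem:clip} bound the other two.
\end{proof}
\end{theorem}

\subsection{Designing the Exploration Rates $\epsilon_{t,m}$}
Theorem \ref{thm:wrap} asks for rates of small total mass that cover most cells of every competing sequence. We begin with a crude bound for a single sequence.

\begin{lemma}\label{lem:distance}
Every $s\in\C$ satisfies $|F_s|\leq8B(s)^2$.
\begin{proof}
In each round with $s_t\neq d_t$, assign the losses $0$ and $1$ to these two arms in an independent random order. Give all other cells loss $1/2$. The expected total loss of $\A$ is $T/2$. A sum of $n$ independent random signs has expected absolute value at least $\sqrt{n/2}$ \cite{szarek}. Thus, the better of $s$ and $d$ has expected loss at most $T/2-\sqrt{|F_s|/8}$. For each fixed table of losses, the expected loss of $\A$ exceeds that of the better one by at most $B(s)$. Averaging gives $\sqrt{|F_s|/8}\leq B(s)$.
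\end{proof}
\end{lemma}

The next lemma is the main structural step. As in the lower bound of \cite{lattimore} for fixed arms, we make every departure from $d$ slightly costly. Here the sequences overlap arbitrarily, and the difficulty is to choose the cost of each cell. We use the proportionally fair allocation \cite{kelly}.

\begin{lemma}\label{lem:kernel}
For every $b\geq a$, there is a set $Y\subseteq X$ such that $|Y|\leq384ab$ and
\begin{align*}
|F_s\setminus Y|\leq32b\quad\text{whenever }B(s)\leq b.
\end{align*}
\begin{proof}
Consider the polytope
\begin{align*}
P\triangleq\{f\in[0,1]^X:f(F_s)\leq16b\text{ whenever }B(s)\leq b\}.
\end{align*}
Let $\Delta$ maximize $\sum_x\log\Delta(x)$ over $P$. All its coordinates are positive, and first order optimality gives
\begin{align}
\sum_{x\in X}\left(\frac{f(x)}{\Delta(x)}-1\right)\leq0\quad\text{for all }f\in P.\label{eq:fair}
\end{align}
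Set $Y\triangleq\{x:\Delta(x)<1/2\}$. The bound on $|F_s\setminus Y|$ follows from $\Delta\in P$. It remains to bound $|Y|$.

Give the cells of $d$ loss $1/2$. Give each $x\in X$ an independent Bernoulli loss with mean $1/2+\Delta(x)/8$. Let $\pi(x)$ be the probability that $\A$ selects cell $x$ in this environment. From $R(d)\leq a$,
\begin{align}
\sum_{x\in X}\pi(x)\Delta(x)\leq8a.\label{eq:null}
\end{align}
We claim that $P$ contains
\begin{align}
f(x)\triangleq\min\left(1,\frac{1}{48b\,\pi(x)}\right),
\end{align}
where $f(x)=1$ if $\pi(x)=0$.

Suppose not. Then there are $s$ with $B(s)\leq b$ and a function $0\leq v\leq f$, vanishing outside $F_s$, with $v(F_s)=16b$. Form a second environment, with expectation $\E'$, by lowering the mean of each $x$ by $v(x)/4$. The new means lie in $[1/4,5/8]$. The Kullback--Leibler divergence between Bernoulli laws with means $\mu,\mu'$ is at most $(\mu-\mu')^2/(\mu'(1-\mu'))$. By the chain rule and $\pi(x)v(x)\leq1/(48b)$, the divergence between the laws of the observed history in the first and second environments is at most
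\begin{align}
\frac13\sum_x\pi(x)v(x)^2\leq\frac19.
\end{align}
Let $\zeta\triangleq\frac1{16b}\sum_tv(t,i_t)\in[0,1]$. In the first environment, Lemma \ref{lem:distance} gives $\E[\zeta]\leq8b^2/(48b\cdot16b)=1/96$. By Pinsker's inequality,
\begin{align}
\E'[\zeta]\leq\frac1{96}+\frac1{\sqrt{18}}<\frac14.
\end{align}
In the second environment, the expected loss of $\A$ is therefore at least $T/2-4b\,\E'[\zeta]>T/2-b$. The expected loss of $s$ is $T/2+\Delta(F_s)/8-4b\leq T/2-2b$. This contradicts $R(s)\leq b$ and proves the claim.

Now let $h(x)\triangleq48b\,\pi(x)\Delta(x)$. If $f(x)=1$, then $f(x)/\Delta(x)-1\geq\ind\{x\in Y\}$. Otherwise, $f(x)/\Delta(x)=1/h(x)\geq2-h(x)$. In both cases,
\begin{align}
\frac{f(x)}{\Delta(x)}-1\geq\ind\{x\in Y\}-h(x).
\end{align}
Summing over $x$ and using \eqref{eq:fair} and \eqref{eq:null} gives $|Y|\leq h(X)\leq384ab$.
\end{proof}
\end{lemma}

Let $b_1,\ldots,b_L$ be the distinct values of $B$, and let $Y_j$ be the set from Lemma \ref{lem:kernel} for $b=b_j$. With $\kappa\triangleq\sqrt{800L}$, we choose
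\begin{align}
\epsilon_{t,m}=\frac{\ind\{m=d_t\}}{\kappa a}+\sum_{j=1}^L\frac{\ind\{(t,m)\in Y_j\}}{\kappa b_j}.\label{eq:rates}
\end{align}

\subsection{Expected Regret Bound}
\begin{theorem}\label{thm:upper}
If an attainable budget $B$ takes $L$ distinct values, then Algorithm \ref{alg} with the rates \eqref{eq:rates} satisfies
\begin{align*}
R(s)\leq92\sqrt L\,DB(s)\quad\text{for all }s\in\C.
\end{align*}
\begin{proof}
Let $b=B(s)$ and $\theta=1/(\kappa b)$. Lemma \ref{lem:kernel} gives $U_\theta(s)\leq32b$ and $|F_s|\leq384ab+32b\leq416ab$. Hence,
\begin{align}
\sum_t\sum_{m\neq s_t}\epsilon_{t,m}\leq\frac{|F_s|}{\kappa a}+\frac{384La}{\kappa}\leq\frac{800Lb}{\kappa}=\kappa b.
\end{align}
Theorem \ref{thm:wrap} now yields $R(s)/D\leq(35+2\kappa)b\leq92\sqrt L\,b$.
\end{proof}
\end{theorem}

\section{A Matching Lower Bound}\label{sec:lower}
The factor $\sqrt L$ arises because \eqref{eq:rates} explores separately for each budget level. We construct a two-armed competition in which this is unavoidable when the range is unknown, although a learner who knows the range pays for essentially one level.

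The levels appear one after another, and each competing sequence plays arm $2$ during long earlier stretches. If exploring arm $2$ has been costly there, the later sequences are far behind. With a known range, they can then be nearly ignored. With an unknown range, one block of very negative losses erases any deficit.

\subsection{Designing the Competition}
Fix a sufficiently large integer $k$. Let $K=2^k$, $\Lambda=5^k$ and $\lambda=1/(k+5)$. Starting from $T_0=A_0=K$, define the positive integers
\begin{align}
&\rho_i=T_i/A_i,\quad r_i=2\cdot4^i\rho_i,\quad N_i=8^i\Lambda T_i\rho_ir_i^3,\nonumber\\
&A_{i+1}=N_iA_i,\quad T_{i+1}=N_iT_i(1+r_i+r_i^2+r_i^3).\label{eq:rec}
\end{align}

A \emph{pattern} of depth $i$ and scale $u$ is an interval of $T_iu$ rounds with a family of subsets $F$, each carrying a label $\beta(F)\geq u$. It is defined recursively.
\begin{itemize}
\item At depth $0$, the only set is the whole interval, with label $u$.
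\item At depth $i+1$, there are four consecutive phases $j=0,1,2,3$. Phase $j$ consists of $N_i$ consecutive subpatterns of depth $i$ and scale $r_i^ju$. Let $Q_j$ be the union of the phases before $j$. Each set $F$ of a subpattern in phase $j$ gives the set $Q_j\cup F$, with label $\beta(F)$.
\end{itemize}

Take a pattern of depth $k$ and scale $u_0\triangleq T_k^4$, so that $T=T_k^5$, and call its family $\mathcal F$. The class $\C$ consists of the sequence $d$ that always plays arm $1$ and, for each $F\in\mathcal F$, the sequence $s^F$ that plays arm $2$ exactly on $F$. The budget is
\begin{align}
B(d)=300A_k,\qquad B(s^F)=21\beta(F).\label{eq:budget}
\end{align}
It takes at most $4^k+1$ values.

Each $F\in\mathcal F$ originates from, and contains, one interval of depth $0$, which we call its \emph{block}. This block has length $K\beta(F)$, and different sets have disjoint blocks. Consequently,
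\begin{align}
|\mathcal F|=\prod_{i<k}4N_i=KA_k,\qquad|\mathcal F|\leq T_k/K.\label{eq:count}
\end{align}

\begin{lemma}\label{lem:size}
We have $\log T=O(4^k)$. For large $k$,
\begin{align}
\log(2T_k^4)\leq\Lambda,\qquad T_k\geq4^k\Lambda/\lambda.\label{eq:size}
\end{align}
\begin{proof}
From \eqref{eq:rec}, $\rho_0=1$ and $\rho_{i+1}\leq2\rho_ir_i^3=16\cdot64^i\rho_i^4$. Thus, $\log\rho_i=O(4^i)$. Since $T_{i+1}=8^i\Lambda\rho_{i+1}r_i^3T_i^2$,
\begin{align}
\log T_{i+1}\leq2\log T_i+O(4^i+k).
\end{align}
Hence, $\log T_k=O(4^k+k2^k)=O(4^k)$, which also gives the first part of \eqref{eq:size}. The second follows from $T_k\geq N_{k-1}T_{k-1}\geq8^k\Lambda K^2$.
\end{proof}
\end{lemma}

\subsection{Regret with an Unknown Range}
Here we hide extreme losses in a rarely selected arm, as in \cite{hadiji}.

\begin{lemma}\label{lem:unknown}
Any algorithm that satisfies \eqref{eq:price} for the budget \eqref{eq:budget} has $\gamma\geq K/600$.
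\begin{proof}
Let $l_{t,1}=0$ and $l_{t,2}=1$ throughout. The guarantee against $d$ allows at most $300\gamma A_k$ expected selections of arm $2$. If every block contains such a selection with probability at least $1/2$, then \eqref{eq:count} gives $300\gamma A_k\geq KA_k/2$, as required.

Otherwise, some $F$ has a block $I$ that contains no such selection with probability at least $1/2$. Change $l_{t,2}$ to $-z<0$ on $I$. That probability is unchanged, since the observations agree until arm $2$ is selected in $I$. The expected loss of the algorithm is at least $-z|I|/2$, while the loss of $s^F$ is at most $T-z|I|$. Therefore,
\begin{align}
zK\beta(F)/2-T\leq21\gamma(z+1)\beta(F).
\end{align}
Letting $z\to\infty$ gives $\gamma\geq K/42$.
\end{proof}
\end{lemma}

\subsection{Designing the Components for a Known Range}
It remains to attain \eqref{eq:budget} for losses in $[0,1]$. Let $g_t\triangleq(l_{t,2}-l_{t,1})/2$. Our algorithm runs several components, at most $k+5$ at a time. In each round, every active component \emph{requests} a rate in $[0,\lambda]$. Let $w_t\leq1$ be the sum of the requests.

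With probability $w_t$, the algorithm \emph{probes}: it selects a uniformly random arm, and sets $\hat g_t=l_{t,2}/w_t$ for arm $2$ or $\hat g_t=-l_{t,1}/w_t$ for arm $1$. Otherwise, it selects arm $1$ and sets $\hat g_t=0$. Its expected excess loss over arm $1$ is $w_tg_t$. All components receive the same $\hat g_t$. Writing $\E_t$ for the expectation given the past and the current losses, we have
\begin{align}
\E_t\hat g_t=g_t,\quad\E_t|\hat g_t|\leq1,\quad|\hat g_t|\leq\frac1w,\quad\E_t\hat g_t^2\leq\frac1w\label{eq:est}
\end{align}
whenever some component requests $w>0$.

A component may raise an \emph{alarm} at the end of a round. The algorithm then runs Exp4 over $\C$ for the remaining rounds. In any environment with losses in $[0,1]$, the expected regret of Exp4 against each member of $\C$ is at most $\sqrt{2MT\log|\C|}$ \cite{auer}, \cite[Sec.~4.2]{bubeck}. By \eqref{eq:count}, this is at most
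\begin{align}
G\triangleq T_k^3.
\end{align}
For the analysis, we redefine $g_t=\hat g_t=0$ after the first alarm. The \emph{cost} of a component with requests $w'_t$ is
\begin{align}
\E\left[\sum_tw'_tg_t+G\,\ind\{\text{it raises an alarm}\}\right].
\end{align}

The bounds below use only \eqref{eq:est}, $|g_t|\leq1$ and the vanishing of the input after an alarm. These properties persist if we condition on the history up to a stopping time and replace the earlier inputs by zeros. A component can therefore be \emph{launched late}, as if it had received zeros so far, with the same bounds for the remaining rounds. Zero inputs never cause an alarm.

The first component is a \emph{guard} on an interval $I$ of length $n\geq1/\lambda$, with tolerance $0<b\leq n$. It keeps a number $y$, initially $b$. After $n'$ rounds of $I$, it sets
\begin{align}
c=16n-12n',\qquad z=\max\big(y,\sqrt{c/\lambda}\big)
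\end{align}
and requests $w=c/z^2$. It then updates $y\leftarrow\min(n,y+\hat g_t)$, and raises an alarm if $y\leq-G/\lambda$. The analysis uses a time varying form of the square root potential of \cite{audibert}.

\begin{lemma}\label{lem:guard}
A guard has cost at most $32n/b$, even if it is halted at a stopping time. Every initial segment $I'$ of $I$ on which it has run satisfies $\hat g(I')\geq-b-2G/\lambda$.
\begin{proof}
Since $c\geq4n\geq4/\lambda$ and $y\leq n$, we have $z\leq c/2$. Thus, $|\hat g_t|\leq z^2/c\leq z/2$. If $z=y$, the update keeps $y$ positive. Otherwise, $w=\lambda$ and $y$ moves by at most $1/\lambda$. Hence, $y\geq-(G+1)/\lambda$ at all times. The second claim follows because $y\leq b+\hat g(I')$ at the end of $I'$.

For the cost, define the continuously differentiable function
\begin{align}
\Phi_c(y)\triangleq\max_{0\leq w\leq\lambda}\big(2\sqrt{cw}-wy\big).
\end{align}
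The maximizer is the request $w=c/z^2$, so $\partial_y\Phi=-w$ and $\partial_c\Phi=1/z$. The second derivative in $y$ is $2c/y^3$ above $\sqrt{c/\lambda}$ and zero below. It is therefore at most $16c/z^3$ between $y$ and $y'\triangleq y+\hat g_t$. By Taylor's formula and \eqref{eq:est},
\begin{align}
\E_t\Phi_c(y')\leq\Phi_c(y)-wg_t+8/z.
\end{align}
Since $\max(y',\sqrt{c/\lambda})\leq3z/2$, we also have $\Phi_{c-12}(y')\leq\Phi_c(y')-8/z$. Truncating $y'$ at $n$ raises the potential by at most $16|\hat g_t|/n$, as its slope on $[n,\infty)$ is at most $16/n$ in absolute value. Altogether,
\begin{align}
wg_t+\E_t\Phi_{c-12}(\min(n,y'))\leq\Phi_c(y)+16/n.
\end{align}
The potential is nonnegative, and it is at least $-\lambda y\geq G$ when the guard raises an alarm. Summing until the guard stops bounds the cost by $\Phi_{16n}(b)+16\leq16n/b+16\leq32n/b$.
\end{proof}
\end{lemma}

The second component is a \emph{monitor}, which requests a constant rate $p$ and records the sum of its inputs.

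The third is a \emph{bettor}, which runs alongside a monitor and uses the Prod update \cite{cesa2007,evendar}. It is given at most $T_k$ sets of rounds and a rate $\eta\leq\min(p/2,\lambda/G)$. Each set $F$ has a wealth $x_F$, initially $1/T_k$. In round $t$, the bettor requests $\eta\sum_{F\ni t}x_F$ and multiplies $x_F$ by $1-\eta\hat g_t$ for every $F\ni t$. It raises an alarm when the total wealth reaches $G$.

\begin{lemma}\label{lem:bettor}
A bettor halted at a stopping time $\tau$ has cost at most $1$, and each of its sets satisfies
\begin{align*}
\E[-g(F\cap[1,\tau])]\leq\frac\Lambda\eta+\frac{\eta|F|}{p}.
\end{align*}
\begin{proof}
We have $|\eta\hat g_t|\leq1/2$, so every wealth stays in $(0,2G]$. The expected decrease of the total wealth in round $t$ equals the request times $g_t$. The total starts at no more than $1$ and is at least $G$ when the bettor raises an alarm, which bounds the cost.

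Using $\log(1-x)\geq-x-x^2$ for $|x|\leq1/2$ and \eqref{eq:size},
\begin{align}
\sum_{t\in F,\,t\leq\tau}(-\eta\hat g_t-\eta^2\hat g_t^2)\leq\log(2GT_k)\leq\Lambda.
\end{align}
Taking expectations with \eqref{eq:est} for $w=p$ finishes the proof.
\end{proof}
\end{lemma}

\subsection{Regret with a Known Range}
We define a strategy for every pattern of depth at most $k$ and scale $u\geq u_0$. At depth $0$, it is a guard on the whole interval with tolerance $u$. At depth $i+1$, set
\begin{align}
b_j=2^{-i}r_i^ju,\quad H=T_ir_i^3u,\quad\eta=\frac{2^i\Lambda}{u},\quad p=2^iT_i\eta.
\end{align}
Note that $H$ is the length of the longest subpattern. The strategy has two stages.
\begin{enumerate}
\item Run a guard on $Q_j$ with tolerance $b_j$ for each $j=1,2,3$, a monitor with rate $p$, and a bettor with rate $\eta$ on the sets of all the subpatterns. A \emph{trigger} occurs in the first round in which the sum of the monitor reaches $2H$.
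\item After a trigger, halt these five components. Launch late a new guard on $Q_3$ with tolerance $b_3$, if $Q_3$ has not ended. Run the depth $i$ strategy on each remaining subpattern of the \emph{current phase only}, launching it late on the one in progress.
\end{enumerate}
By induction, at most $i+5$ components of a depth $i$ strategy are active at once. From \eqref{eq:size} and $u\geq T_k^4$, we have $p\leq\lambda$, $\eta G\leq\lambda$, $u\geq1/\lambda$ and
\begin{align}
2G/\lambda\leq2^{-k}u.\label{eq:slack}
\end{align}
Also, $\eta\leq p/2$ and $b_j\leq|Q_j|$ for $j\geq1$. Thus, all components are valid.

\begin{lemma}\label{lem:induction}
The components of a depth $i$ strategy have total cost at most $296A_i$. Every set $F$ of its pattern satisfies $\E[-g(F)]\leq10\beta(F)$.
\begin{proof}
We prove the bounds $C_iA_i$ and $C'_i\beta(F)$ by induction, where
\begin{align*}
C_0&=32,&C_{i+1}&=C_i+132\cdot2^{-i},\\
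C'_0&=2,&C'_{i+1}&=C'_i+4\cdot2^{-i}.
\end{align*}
Depth $0$ follows from Lemma \ref{lem:guard} and \eqref{eq:slack}. At depth $i+1$, let $\tau$ be the round of the trigger, or the last round of the pattern if there is none.

We first bound the cost. By \eqref{eq:rec},
\begin{align}
\frac{|Q_j|}{b_j}\leq\frac{2N_iT_ir_i^{j-1}u}{2^{-i}r_i^ju}=2^{-i}A_{i+1}=pH,
\end{align}
and $pH\geq1$. The four guards cost at most $128pH$. The sum of the monitor at $\tau$ is at most $2H+1/p$, so its cost is at most $2pH+1$. The bettor costs at most $1$. These add up to at most $132\cdot2^{-i}A_{i+1}$. Given the history at $\tau$, at most $N_i$ strategies of depth $i$ are run, at a total cost of at most $N_iC_iA_i=C_iA_{i+1}$.

Next, take a set $Q_j\cup F$, where $F$ belongs to a subpattern in phase $j$. Let $\mathcal E$ be the event that the trigger occurs within $Q_j$. Outside $\mathcal E$, Lemma \ref{lem:guard} and \eqref{eq:slack} give $\hat g(Q_j)\geq-2b_j$ (trivially so for $j=0$). On $\mathcal E$, the inputs sum to at least $2H$ up to $\tau$, and the new guard covers the rest of $Q_j$. Hence, $\hat g(Q_j)\geq2H-2b_3\geq H$ on $\mathcal E$. Some component makes a positive request in every round of $Q_j$, so
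\begin{align}
\E[-g(Q_j)]=\E[-\hat g(Q_j)]\leq2b_j-H\,\Prob(\mathcal E).\label{eq:p1}
\end{align}
Since $|F|\leq T_ir_i^ju$, Lemma \ref{lem:bettor} gives
\begin{align}
\E[-g(F\cap[1,\tau])]\leq2^{-i}u+b_j\leq2b_j.\label{eq:p2}
\end{align}
For the part of $F$ after $\tau$, there are three cases. On $\mathcal E$, it contributes at most $|F|\leq H$. If the trigger occurs in phase $j$, this part is empty or covered by a depth $i$ strategy. Otherwise, it is empty. Therefore,
\begin{align}
\E[-g(F\setminus[1,\tau])]\leq H\,\Prob(\mathcal E)+C'_i\beta(F).\label{eq:p3}
\end{align}
When we add \eqref{eq:p1}--\eqref{eq:p3}, the terms in $H$ cancel. As $b_j\leq2^{-i}\beta(F)$, the sum is at most $C'_{i+1}\beta(F)$.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:lower}
For every sufficiently large $k$, there is an attainable budget with $M=2$, $\log T=O(4^k)$ and at most $4^k+1$ distinct values, such that
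\begin{align*}
\Pi(B)\geq2^k/600.
\end{align*}
\begin{proof}
Run the depth $k$ strategy. Its regret against $d$ is at most the total cost of its components, which includes $G$ for the rounds after an alarm. Thus, $R(d)\leq296A_k$. Up to the alarm, the loss of $s^F$ exceeds that of $d$ by $2g(F)$. Hence,
\begin{align}
R(s^F)\leq296A_k+20\beta(F)\leq21\beta(F),
\end{align}
because $\beta(F)\geq T_k^4$ and $A_k\leq T_k$. The budget \eqref{eq:budget} is therefore attainable. Lemmas \ref{lem:size} and \ref{lem:unknown} give the other claims.
\end{proof}
\end{theorem}

\section{Discussions and Conclusion}\label{sec:conc}
\begin{corollary}\label{cor:uniform}
Let $V$ be the minimax value of $\max_{s\in\C}R(s)$ for losses in $[0,1]$. For every $M$, $T$ and $\C$, the minimax value of $\max_{s\in\C}R(s)/D$ with an unknown range lies between $V$ and $92\max(1,V)$.
\begin{proof}
Apply Theorem \ref{thm:upper} with $L=1$ to constant budgets that decrease to $\max(1,V)$. The lower bound is immediate.
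\end{proof}
\end{corollary}

\begin{corollary}\label{cor:log}
The supremum of $\Pi(B)$ over all attainable budgets with horizon $T$ is $\Theta(\sqrt{\log T})$ as $T\to\infty$.
\begin{proof}
If $B$ is attainable, so is $\min(B,T)$ rounded up to a power of two. Theorem \ref{thm:upper} then gives $\Pi(B)\leq184\sqrt{2+\log_2T}$. For the converse, use Theorem \ref{thm:lower} with $4^k$ of the order of a small multiple of $\log T$. Pad the game to $T$ rounds, in which the sequences and the known-range algorithm play arm $1$.
\end{proof}
\end{corollary}

\begin{corollary}\label{cor:additive}
With $\epsilon_{t,m}=1/\sqrt{MT}$, Algorithm \ref{alg} satisfies
\begin{align*}
R(s)\leq D\big(B(s)+2\sqrt{MT}+2\big)\quad\text{for all }s\in\C.
\end{align*}
\begin{proof}
Take $\theta=1/\sqrt{MT}$ in Theorem \ref{thm:wrap}.
\end{proof}
\end{corollary}

For a known horizon, this recovers the order $D\sqrt{WMT}$ of \cite{gokcesu}, and it keeps the leading constant of any bound that grows faster than $\sqrt{MT}$. It also shows that a large price requires some sequence with a budget well below $\sqrt{MT}$.

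\begin{remark}
Each invariance alone costs at most a factor $3$. If $D$ is known, the first observation places all losses in a known interval of length $2D$, which gives $R(s)\leq D(2B(s)+1)$. If the losses lie in $[0,D]$ with $D$ unknown, run Algorithm \ref{alg} with $\psi_t\equiv0$ and no exploration, counting the first copy as a restart from $\omega_0=0$. The error in Lemma \ref{lem:clip} vanishes, so $R(s)\leq D(B(s)+2)$.
\end{remark}

\begin{remark}
The sets $Y_j$ can be replaced by greedy ones, at a constant factor. Start from $Y'=\emptyset$. While some $s$ with $B(s)\leq b$ has $|F_s\setminus Y'|>64b$, add $F_s$ to $Y'$. At least half of the new cells lie in the set $Y$ of Lemma \ref{lem:kernel}, so $|Y'|\leq768ab$ throughout.
\end{remark}

\begin{remark}
Suppose that all guarantees are required only in oblivious environments. Theorem \ref{thm:lower} still holds, since Lemma \ref{lem:unknown} uses fixed losses.

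Corollary \ref{cor:uniform} holds as well. Lemmas \ref{lem:distance} and \ref{lem:kernel} use only oblivious environments. In Algorithm \ref{alg}, update $\psi_t$ and $\chi_t$ only in exploration rounds, and redirect every cell of $X\setminus Y$ to the arm $d_t$, both in the selections and in \eqref{eq:fed}. Given the losses and the exploration draws, each copy now faces a fixed table, so Lemma \ref{lem:restart} applies. Redirection changes a competing sequence in at most $32b$ rounds. Both clipping errors occur on cells with rate at least $\theta$, so \eqref{eq:record} and its analogue for $\chi_t$ bound their sum by $D/\theta$.

We have not proved Theorem \ref{thm:upper} for $L>1$ when $\A$ is guaranteed only in oblivious environments.
\end{remark}

In conclusion, an unknown loss range never makes a competition class harder by more than a constant factor in the minimax sense. It does limit how unequally the sequences in a class can be treated, and the worst-case factor is $\Theta(\sqrt{\log T})$.

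\begin{thebibliography}{99}
\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, 2002.
\bibitem{bubeck} S. Bubeck and N. Cesa-Bianchi, ``Regret analysis of stochastic and nonstochastic multi-armed bandit problems,'' \emph{Found. Trends Mach. Learn.}, 2012.
\bibitem{cesa2007} N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, ``Improved second-order bounds for prediction with expert advice,'' \emph{Mach. Learn.}, 2007.
\bibitem{rooij} S. de Rooij, T. van Erven, P. D. Gr\"unwald, and W. M. Koolen, ``Follow the leader if you can, hedge if you must,'' \emph{J. Mach. Learn. Res.}, 2014.
\bibitem{eldowa} K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, and M. Restelli, ``Information-theoretic regret bounds for bandits with fixed expert advice,'' arXiv:2303.08102, 2023.
\bibitem{chase} Z. Chase, S. Ito, and I. Mehalel, ``A tight lower bound for non-stochastic multi-armed bandits with expert advice,'' arXiv:2511.00257, 2025.
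\bibitem{evendar} E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman, ``Regret to the best vs. regret to the average,'' \emph{Mach. Learn.}, 2008.
\bibitem{koolen} W. M. Koolen, ``The Pareto regret frontier,'' in \emph{NIPS}, 2013.
\bibitem{lattimore} T. Lattimore, ``The Pareto regret frontier for bandits,'' in \emph{NIPS}, 2015.
\bibitem{hadiji} H. Hadiji and G. Stoltz, ``Adaptation to the range in $K$-armed bandits,'' \emph{J. Mach. Learn. Res.}, 2023.
\bibitem{putta} S. R. Putta and S. Agrawal, ``Scale-free adversarial multi armed bandits,'' in \emph{ALT}, 2022.
\bibitem{chen} M. Chen and X. Zhang, ``Scale-free adversarial reinforcement learning,'' in \emph{COLT}, 2024.
\bibitem{gokcesu} K. Gokcesu and H. Gokcesu, ``Generalized translation and scale invariant online algorithm for adversarial multi-armed bandits,'' arXiv:2109.09212, 2021.
\bibitem{gokcesu2023} K. Gokcesu and H. Gokcesu, ``Data dependent regret guarantees against general comparators for full or bandit feedback,'' arXiv:2303.06526, 2023.
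\bibitem{cutkosky} A. Cutkosky, ``Artificial constraints and hints for unbounded online learning,'' in \emph{COLT}, 2019.
\bibitem{mhammedi} Z. Mhammedi and W. M. Koolen, ``Lipschitz and comparator-norm adaptivity in online learning,'' in \emph{COLT}, 2020.
\bibitem{chao} M. T. Chao, ``A general purpose unequal probability sampling plan,'' \emph{Biometrika}, 1982.
\bibitem{szarek} S. J. Szarek, ``On the best constants in the Khinchin inequality,'' \emph{Studia Math.}, 1976.
\bibitem{kelly} F. Kelly, ``Charging and rate control for elastic traffic,'' \emph{Eur. Trans. Telecommun.}, 1997.
\bibitem{audibert} J.-Y. Audibert and S. Bubeck, ``Minimax policies for adversarial and stochastic bandits,'' in \emph{COLT}, 2009.
\end{thebibliography}

\end{document}
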